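# Joint Intractability Returns with the Second Resampled Token

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Speculative Decoding (HSD) verifies a draft losslessly using only next-token distributions along the tokens it handles. Its capped form resamples one token, and its naive form may resample the whole block. At these two extremes, knowing the full joint distributions would not increase acceptance. We show that this fails at every resampling budget in between, and we determine the worst-case loss for one draft and one round.

Suppose a fully informed verifier that resamples at most two tokens can accept the draft with probability $v$. We propose *Windowed HSD*, which has the same budget, makes at most one extra target call, and accepts with probability at least $v^{3/2}$. For draft length $\gamma\ge3$ and a dense set of values $v$, no lossless verifier with HSD's access can guarantee more. In general, with budget $K<\gamma$ against a fully informed budget $k\ge2$, the optimal guarantee is $v^{1+1/\lceil K/(k-1)\rceil}$. This is tight within a factor $e$, and exact when $k-1$ divides $K$.

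## 1 Introduction

Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) drafts $\gamma$ tokens from a small model $q$, keeps a prefix, and repairs the result so that it follows a target model $p$. Joint verification keeps more tokens than tokenwise verification. However, the repair then appears to require the probabilities of exponentially many sequences. Zhou et al. (2026) call this obstacle *joint intractability*.

They give two ways around it. *Naive HSD* attains the largest acceptance of any coupling, but may resample every rejected position, with a target call for each. *Capped HSD* resamples once and accepts less. This suggests a family of verifiers indexed by the number $k$ of resampled tokens, which we call the *depth*. Both ends of the family are solved optimally from the accessible probabilities alone. Can the same be done in between?

We show that it cannot. Let $v$ be the best probability of accepting the whole draft at depth $k$ with full information. The best worst-case guarantee at that depth from accessible probabilities is:

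| Depth | Guarantee | Source |
|---|---|---|
| $k=1$ | $v$ | known |
| $k=2<\gamma$ | exactly $v^{3/2}$ | this work |
| $2<k<\gamma$ | between $\frac{\sqrt2}{3}v^{3/2}$ and $v^{3/2}$ | this work |
| $k=\gamma$ | $v$ | known |

The impossibility statements hold for a dense set of $v$, with a vocabulary size depending on $v$.

**Our contributions, all for lossless verification of one draft in one round, are these:**

- **A verifier for every depth.** Windowed HSD caps with moving averages of likelihood ratios. At depth $K$ it makes at most $K-1$ extra target calls. It never accepts less than HSD in distribution, and it achieves $v^{1+(k-1)/K}$ against every depth $k$ simultaneously.
- **A matching lower bound.** For $K<\gamma$ and $k\ge2$, the optimal exponent is $1+1/n$, where $n=\lceil K/(k-1)\rceil$. The worst-case ratio of the optimal expected accepted length to the verifier's length plus $K$ is $\Theta((\gamma/K)^{1/(n+1)})$ at best.
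- **The cost of closing the gap.** At the same depth $k\ge2$, approaching $v$ requires a number of target queries exponential in $\gamma-k$ in the worst case. With accessible probabilities only and long enough drafts, keeping a fixed fraction of $v$ takes $\Theta(k\log(1/v))$ resampled tokens, even in expectation.

## 2 Related Work

**One resampled token.** Sun et al. (2025) introduced block verification and proved it optimal among verifiers that use on-path probabilities and emit one correction. The closest result to ours is Theorem 3.4 of Thomas et al. (2026), which says that block verification remains optimal when the full joint distributions are available. They also show that off-path information can help with several drafts. We show that it helps with a single draft, by an unbounded factor, once a second correction is allowed.

**Unrestricted resampling.** Maximal agreement couplings (Völlering, 2016) maximize the probability of a common prefix at every length. Greedy block verification (Sun et al., 2025) attains this value by modifying the target at later positions, and Lin et al. (2026) extend that method to several drafts. Naive HSD attains it by repeated resampling. We know of no earlier analysis of intermediate depths.

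**Techniques.** The backward scan is due to Sun et al. and Zhou et al. Lemma 2 extends the node-budget constraints of Thomas et al. by a delayed version of the condition defining randomized stopping times (see Beiglböck and Lacker, 2018). Theorem 1(b) iterates the stopping argument behind Doob's maximal inequality. The lower bound averages over hidden instances, following Yao (1977).

## 3 Revisiting Hierarchical Speculative Decoding

Fix a context and a finite vocabulary $\mathcal V$. Write $p(x)$ and $q(x)$ for the probabilities of a prefix $x$, and put
$$L(x)=q(x)/p(x)\qquad\text{when }p(x)>0 .$$
The *branch* at $x$ consists of the next-token distributions $p(\cdot\mid x)$ and $q(\cdot\mid x)$.

**Backward scan.** Let $A\ge0$ be a function on prefixes. Put $\bar A(x)=\sum_{y\in\mathcal V}A(xy)$, with $\bar A=0$ at length $\gamma$. Given a draft $X\sim q$, scan $u=\gamma,\dots,0$ with independent coins, and stop at $\tau=u$ with probability $h(X_{1:u})$, where
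$$h(x)=\frac{A(x)-\bar A(x)}{q(x)-\bar A(x)}. \tag{1}$$
Take $h=1$ if the denominator vanishes.

**Lemma 1. Accepted Mass.** *If $A(\varnothing)=1$ and $\bar A\le A\le q$, then $P(\tau\ge u,\ X_{1:u}=x)=A(x)$ for every $x$ of length $u$.* (Proof in Appendix A.1.)

**Naive HSD** takes $A=\min\{p,q\}$. Thus $P(\tau\ge t)=\sum_{|x|=t}\min\{p(x),q(x)\}$, which no coupling exceeds.

**Capped HSD** takes $A=q\min\{1,r^*\}$, where $r=p/q$ and $r^*(x_{1:u})=r(x_{1:u})/\max_{0\le i<u}r(x_{1:i})$. The numerator and denominator of (1) are then its two capped branch divergences. Equivalently,
$$A(x_{1:u})=p(x_{1:u})\min\{1,L(x_{1:1}),\dots,L(x_{1:u})\}. \tag{2}$$

The ratios $b_u=A(x_{1:u})/q(x_{1:u})$ satisfy
$$b_u=\min\Big\{1,\ b_{u-1}\frac{p(x_u\mid x_{1:u-1})}{q(x_u\mid x_{1:u-1})}\Big\},$$
which is the recursion of block verification. The two methods therefore have the same acceptance law, and the strict improvement claimed in Appendix D of Zhou et al. does not hold. Their Listing 2 departs from their equations by testing the full draft against the uncapped ratio. By HSD we mean the method defined by the equations.

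## 4 Theoretical Foundations of Bounded Resampling

### 4.1 Depth and Access

**Definition 1. Resampling Depth.** A verifier receives $X\sim q$ and outputs $X_{1:\tau}$ followed by some *resampled* tokens, with total length at most $\gamma$. The output is completed to a sequence $Y$ of length $\gamma$ by sampling from $p$ with fresh randomness. The verifier is *lossless* if $Y\sim p$ for every pair $(p,q)$. It has *depth* $k$ if it never resamples more than $k$ tokens.

The bonus token does not affect acceptance, so we omit it. For a given pair, let $v_k(t)$ be the supremum of $P(\tau\ge t)$ over lossless depth-$k$ verifiers that know $p$ and $q$ completely. Write $v_k=v_k(\gamma)$.

**Definition 2. Accessible Verifier.** An *accessible* verifier reads the branches along the draft and fixes $\tau$. Immediately before appending each resampled token, it may read the branch at its current output. It reads nothing else.

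At depth $K$, this takes at most $K-1$ target calls beyond the one that scores the draft. HSD is accessible with depth $1$, and Naive HSD is accessible with depth $\gamma$.

### 4.2 What Full Information Permits

Fix $1\le t\le\gamma$ and a lossless depth-$k$ verifier. For $s\ge1$, define
$$\mathcal F_s=\sigma(Y_{1:\min(s,t)}),\qquad L_s=L(Y_{1:\min(s,t)}),\qquad S_s=P\big(\tau\ge\min(s,t)\mid\mathcal F_t\big).$$
Put $S_s=1$ for $s\le0$. Then $S_s$ is nonincreasing in $s$, is always at least $S_t$, and satisfies $\mathbb E S_t=P(\tau\ge t)$.

**Lemma 2. Delayed Constraints.** *With $d=k-1$, each $S_s$ is $\mathcal F_{s+d}$-measurable and satisfies $\mathbb E[S_s\mid\mathcal F_s]\le L_s$.* (Proof in Appendix A.2.)

For $k=1$, this gives $S_t\le\min\{1,L_1,\dots,L_t\}$, which recovers the optimality of (2). For $k\ge2$, the bound $L_s$ need only hold on average over the next $d$ tokens. A fully informed verifier can concentrate that allowance on the continuations with the best future.

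### 4.3 A Window Inequality

For a nonempty set of offsets $J\subseteq\{0,\dots,K-1\}$, define
$$\alpha_J=\min\Big\{1,\ \min_{1\le s\le t}\frac1{|J|}\sum_{j\in J}L_{s+j}\Big\}.$$

**Theorem 1. Window Inequality.** *In the setting of Lemma 2, let $k\ge2$, $K\ge1$, $v=\mathbb E S_t$ and $n=\lceil K/d\rceil$.*

*(a) If $J=\{0,1,\dots,K-1\}$, then $\mathbb E\alpha_J\ge v^{1+d/K}$.*

*(b) If $J=\{0,d,\dots,(n-1)d\}$, then $\mathbb E\alpha_J\ge c_n v^{1+1/n}$, where $c_n=\frac{(n!)^{1/n}}{n+1}\ge\frac1e$.*

(Proof in Appendix A.3.) Intuitively, a verifier that keeps $S$ far above $L$ throughout a window must discard most continuations once every $d$ steps. Low windows are therefore expensive even with full information.

## 5 Windowed Hierarchical Speculative Decoding

We now realize $\mathbb E\alpha_J$ as the acceptance probability of an accessible verifier.

### 5.1 Windowed Caps

For $|x|=u$ and $p(x)>0$, define
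$$W_s(x)=\frac1{|J|}\sum_{j\in J}L\big(x_{1:\min(s+j,u)}\big),\qquad Z_\ell(x)=\min\{1,W_1(x),\dots,W_\ell(x)\}$$
for $1\le s,\ell\le u$. Put $Z_\ell=1$ for $\ell\le0$. Let $m_\ell(x)=p(x)Z_\ell(x)$, with $m_\ell(x)=0$ if $p(x)=0$.

> **Acceptance Probability.** Use (1) with $A(x)=m_{|x|}(x)$.
>
> **Resampling Weights.**
> $$w(x,\ell)=\begin{cases}A(x)-\bar A(x),&\ell=|x|,\\ m_\ell(x)-m_{\ell+1}(x),&\ell<|x|.\end{cases}$$

### 5.2 Resampling with a Deadline

The resampler carries a label $\ell$ and must finish by position $\ell+K$. It couples successive labels so that the label never increases.

**Algorithm 1: Windowed HSD**

1. Run the backward scan. Set $x=X_{1:\tau}$ and $\ell=\tau$.
2. While $u=|x|$ is less than $\min\{\ell+K,\gamma\}$:
   - Starting at $0$, lay out consecutive intervals of lengths $w(x,u),w(x,u-1),\dots,w(x,u-K+1)$. Draw $U$ uniformly from the interval with label $\ell$.
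   - Starting again at $0$, lay out intervals of lengths $w(xy,\ell')$, for $y\in\mathcal V$ and $u-K+1\le\ell'\le u$, in order of decreasing $\ell'$.
   - Replace $(x,\ell)$ by the pair $(xy,\ell')$ whose interval contains $U$.
3. Output $x$.

**Theorem 2. Guarantees of Windowed HSD.** *Algorithm 1 is well defined, lossless and accessible, and has depth $K$. For every pair and every $1\le t\le\gamma$, it satisfies $P(\tau\ge t)=\mathbb E\alpha_J\ge v_1(t)$. Moreover:*

*(a) With $J=\{0,\dots,K-1\}$,*
$$P(\tau\ge t)\ge v_k(t)^{1+(k-1)/K}\qquad\text{for all }k\ge1 .$$

*(b) For a given $k\ge2$, with $J$ and $n$ as in Theorem 1(b),*
$$P(\tau\ge t)\ge c_n\,v_k(t)^{1+1/n}.$$

(Proof in Appendix B.) For $K=1$ the algorithm is HSD, and part (b) gives $v_\gamma(t)\le\sqrt{2v_1(t)}$. This limits what any amount of resampling can add to HSD.

### 5.3 Computational Efficiency

Appending a token changes or creates at most $K$ windows, and each is affine in $L(xy)$. A branch therefore costs $O(K(|\mathcal V|+K))$ arithmetic operations.

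### 5.4 Illustrative Example

Let $\varepsilon=1/N$ and $\gamma\ge3$. The construction in Appendix C contains the following two pairs. In each, only one complete draft can be accepted. The last three columns give the probability of full acceptance.

| Pair | $L$ along that draft | HSD | Windowed, $J=\{0,1\}$ | $v_2$ |
|---|---|---|---|---|
| I | $\varepsilon,1,1,\dots$ | $\varepsilon^2$ | $\varepsilon(1+\varepsilon)/2$ | $\varepsilon$ |
| II | $\varepsilon,\varepsilon,1,\dots$ | $\varepsilon^3$ | $\varepsilon^3$ | $\varepsilon^2$ |

On Pair I, one extra call improves HSD by an unbounded factor.

On Pair II, the first draft token is usually impossible under $p$. The second token is uniform under both models, but only one of its $N$ values leads to a future on which they can agree. When replacing an impossible draft, a fully informed verifier avoids that value and saves its target mass for accepted drafts. An accessible verifier cannot tell which value to avoid.

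## 6 Lower Bounds

### 6.1 Setting

Our bound allows much more access than Definition 2. Call a prefix *$R$-distant* if it is not of the form $X_{1:s}z$ with $0\le s\le\gamma$ and $|z|\le R$.

**Definition 3. Limited Verifier.** A verifier is *$(K,R,Q,\delta)$-limited* if, on every pair, the following holds with probability at least $1-\delta$: it resamples at most $K$ tokens, and it queries $p(\cdot\mid x)$ at no more than $Q$ prefixes $x$ that are $R$-distant. Its other next-token queries to $p$, and its access to $q$, are unrestricted.

An accessible depth-$K$ verifier is $(K,K-1,0,0)$-limited.

### 6.2 Results

Throughout, $k\ge2$, $1\le K<\gamma$ and $n=\lceil K/(k-1)\rceil$.

**Theorem 3. Hard Pairs.** *Let $K-1\le R\le\gamma-2$. Take integers $1\le a<N$ and $1\le B\le N$, and put*
$$\varepsilon=a/N,\qquad M=B^{\max\{R-K,0\}}.$$
*For every lossless $(K,R,Q,\delta)$-limited verifier on $N+1$ tokens, there is a pair with*
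$$v_k=\frac{\varepsilon^n}{M},\qquad P(\tau\ge1)\le\varepsilon,\qquad P(\tau\ge R+2)\le\Big(\varepsilon+\delta+\frac QM\Big)v_k .$$

The theorem is proved in Appendix C and its corollaries in Appendix D.

**Corollary 4. The Acceptance Law.** *For each $\varepsilon=a/N\in(0,1)$, every lossless accessible depth-$K$ verifier on $N+1$ tokens has a pair with $v_k=\varepsilon^n$ and*
$$P(\tau=\gamma)\le v_k^{1+1/n}.$$
*This remains true if the verifier is also given all of $q$ and the joint law of the first $\gamma-1$ target tokens.*

Theorem 2 matches this bound exactly when $k-1$ divides $K$, and within a factor $e$ otherwise. Taking $K=k$ gives $n=2$, and hence the table in the introduction.

For expected length, let $\Lambda_k$ be the supremum of $\mathbb E\tau$ at depth $k$ with full information. Define
$$\Gamma=\inf\ \sup_{\mathcal V,p,q}\ \frac{\Lambda_k}{K+\mathbb E\tau},$$
where the infimum is over lossless accessible depth-$K$ verifiers. The denominator credits the verifier with its whole resampling budget.

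**Corollary 5. Expected Number of Accepted Tokens.**
$$\tfrac13(\gamma/K)^{1/(n+1)}\le\Gamma\le e\,(\gamma/K)^{1/(n+1)}.$$
*If $k$ and $K$ are fixed and $k-1$ divides $K$, then as $\gamma\to\infty$,*
$$\Gamma\sim\frac{n^{n/(n+1)}}{n+1}\,(\gamma/K)^{1/(n+1)}.$$
*In particular, $\Gamma\sim\frac13(2\gamma)^{1/3}$ for $k=K=2$.*

**Corollary 6. Closing the Gap by Queries.** *Let $2\le k\le\gamma-2$ and $N\ge2$. Suppose a lossless depth-$k$ verifier on $N+1$ tokens achieves $P(\tau=\gamma)\ge\beta v_k$ on every pair. In the worst case it queries at least $(\beta-1/N)N^{\gamma-k-2}$ target branches off the draft.*

On the pairs used here, $v_k=N^{k-\gamma}$ is itself exponentially small. At depths $1$ and $\gamma$, by contrast, $O(\gamma)$ branches give $\beta=1$ however small the optimum is.

**Corollary 7. Closing the Gap by Depth.** *Fix $\beta,v_0\in(0,1)$. Require $P(\tau=\gamma)\ge\beta v_k$ on every pair with $v_k\ge v_0$.*

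*(a) Windowed HSD meets the requirement at depth $\lceil(k-1)\ln(1/v_0)/\ln(1/\beta)\rceil$.*

*(b) Let $N=\lceil2/\beta\rceil$ and $m=\lfloor\log_N(1/v_0)\rfloor\ge1$, and suppose $\gamma>m(k-1)$. Every lossless accessible verifier on $N+1$ tokens that meets the requirement resamples, on some pair, at least $\beta m(k-1)/2$ tokens in expectation.*

## 7 Conclusion

The two algorithms of Zhou et al. occupy the only two depths at which accessible branches always suffice for optimal acceptance. In between, the optimal worst-case exponent is $3/2$, and a moving-average cap attains it.

These results concern acceptance in one round. We claim no wall-clock gain, since extra resampling costs target calls, and our hard pairs are artificial. The exact constant when $k-1$ does not divide $K$ remains open.

# Appendix

## A Theoretical Foundation

### A.1 Proof of Lemma 1

Use downward induction on $u$. The event $\{X_{1:u}=x,\ \tau>u\}$ has probability $\bar A(x)$. So the scan reaches $x$ with probability $q(x)-\bar A(x)$, and by (1) it stops there with probability $A(x)-\bar A(x)$. Adding $\bar A(x)$ gives the claim. The scan terminates because $h(\varnothing)=1$. ∎

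### A.2 Proof of Lemma 2

It suffices to treat $1\le s\le t$.

Measurability is immediate if $s+d\ge t$. Otherwise, on $\{\tau<s\}$ the output has length at most $s-1+k=s+d$, so all later tokens come from $p$. Hence
$$P(\tau<s,\ Y_{1:t}=y)=P(\tau<s,\ Y_{1:s+d}=y_{1:s+d})\;p(y_{s+d+1:t}\mid y_{1:s+d}).$$
Dividing by $P(Y_{1:t}=y)=p(y)$ shows that $1-S_s$ depends only on $y_{1:s+d}$.

For the inequality, note that $P(\tau\ge s,\ Y_{1:s}=x)\le P(X_{1:s}=x)=q(x)$, and divide by $p(x)$. ∎

### A.3 Proof of Theorem 1

Assume $v>0$, and let $T=t+K-1$. For $1\le s\le T$, set
$$\xi_s=\min\{1,\ L_s/S_{s-d}\},$$
with $\xi_s=1$ if $S_{s-d}=0$. Both $S_{s-d}$ and $\xi_s$ are $\mathcal F_s$-measurable. Lemma 2 and monotonicity give
$$\mathbb E[S_s\mid\mathcal F_s]\le\min\{S_{s-d},L_s\}=\xi_sS_{s-d}. \tag{3}$$
In particular, $S_s=0$ almost surely on $\{\xi_s=0\}$. We read $0/0$ as $0$ in this proof.

Since $L_s\ge\xi_sS_{s-d}\ge\xi_sS_t$, we have
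$$\alpha_J\ge S_t\Theta,\qquad\text{where}\quad\Theta=\min_{1\le s\le t}\frac1{|J|}\sum_{j\in J}\xi_{s+j}\in[0,1]. \tag{4}$$

**Part (a).** Conditioning on $\mathcal F_s$ and applying (3) gives
$$\mathbb E\frac{S_s}{\xi_s\xi_{s-d}\xi_{s-2d}\cdots}\le\mathbb E\frac{S_{s-d}}{\xi_{s-d}\xi_{s-2d}\cdots}\le\dots\le1,$$
where the products run over positive indices.

For $1\le i\le d$, let $\Pi_i$ be the product of the $\xi_s$ with $s\le T$ and $s\equiv i\pmod d$. Since $S_t\le S_s$, the last display yields $\mathbb E[S_t/\Pi_i]\le1$. This also holds if the product is empty.

All $\xi_s$ are at most $1$, so the arithmetic–geometric mean inequality gives $\Theta^K\ge\Pi_1\cdots\Pi_d$. Applying that inequality again,
$$\mathbb E\big[S_t\Theta^{-K/d}\big]\le\mathbb E\big[S_t(\Pi_1\cdots\Pi_d)^{-1/d}\big]\le\frac1d\sum_{i=1}^d\mathbb E[S_t/\Pi_i]\le1 .$$
Jensen's inequality for the probability measure with density $S_t/v$ now gives
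$$\big(\mathbb E[S_t\Theta]/v\big)^{-K/d}\le1/v .$$
Thus $\mathbb E[S_t\Theta]\ge v^{1+d/K}$, and (4) proves (a).

**Part (b).** For $i\ge1$, let $C_i(s)$ be the minimum of $\xi_{s_1}+\dots+\xi_{s_i}$ over indices $1\le s_1<\dots<s_i\le s$ whose consecutive gaps are at least $d$. Put $C_i(s)=\infty$ if there are no such indices, and put $C_0\equiv0$.

For $z\ge0$, let $\sigma_i(z)$ be the first $s\le T$ with $C_i(s)\le z$, or $\infty$ if there is none. This is a stopping time. We claim that
$$f_i(z):=\mathbb E\big[S_{\sigma_i(z)};\ \sigma_i(z)<\infty\big]\le z^i/i!\,. \tag{5}$$

Write $\sigma=\sigma_i(z)$. If $\sigma<\infty$, a minimizing tuple for $C_i(\sigma)$ must end at $\sigma$. Therefore $\xi_\sigma\le z-C_{i-1}(\sigma-d)$. Applying (3) on each event $\{\sigma=s\}$ gives
$$f_i(z)\le\mathbb E\big[S_{\sigma-d}\,\big(z-C_{i-1}(\sigma-d)\big);\ \sigma<\infty\big].$$
For $i=1$, this is at most $z$. For $i>1$, write
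$$z-C_{i-1}(\sigma-d)=\int_0^z\mathbf 1\{C_{i-1}(\sigma-d)\le z'\}\,dz'.$$
When the indicator equals $1$, we have $\sigma_{i-1}(z')\le\sigma-d$, and so $S_{\sigma-d}\le S_{\sigma_{i-1}(z')}$. Hence $f_i(z)\le\int_0^zf_{i-1}(z')\,dz'$, which proves (5) by induction.

If $\Theta\le x$, then $\sigma_n(nx)<\infty$. Thus $\mathbb E[S_t;\ \Theta\le x]\le(nx)^n/n!$. With $x_0=(n!\,v)^{1/n}/n$,
$$\mathbb E[S_t\Theta]\ge\int_0^{x_0}\Big(v-\frac{(nx)^n}{n!}\Big)dx=\frac{n}{n+1}\,vx_0=c_nv^{1+1/n}.$$
Together with (4), this proves (b). Finally, $c_n^{-n}=\prod_{i=1}^n(1+1/i)^i\le e^n$. ∎

## B Losslessness of Windowed HSD (Theorem 2)

**The scan is valid.** Let $|x|=u<\gamma$ and $p(x)>0$. Summing over children with $p(xy)>0$,
$$\sum_yp(y\mid x)L(xy)=\sum_y\frac{q(xy)}{p(x)}\le L(x).$$
For $s\le u$, the average $W_s(xy)$ is obtained from $W_s(x)$ by replacing some copies of $L(x)$ with $L(xy)$. So the same inequality holds for each $W_s$, and hence for their minimum with $1$:
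$$\sum_ym_\ell(xy)\le m_\ell(x)\qquad(\ell\le u). \tag{6}$$
Windows starting at $s\le u-K+1$ do not change. Therefore
$$Z_\ell(xy)=Z_\ell(x)\qquad(\ell\le u-K+1), \tag{7}$$
and (6) is an equality for these $\ell$.

Since $A(xy)\le m_u(xy)$, inequality (6) gives $\bar A\le A$. Since $W_{|x|}(x)=L(x)$ for nonempty $x$, we have $A\le q$. Also $A(\varnothing)=1$. Thus Lemma 1 applies, and all weights $w$ are nonnegative.

**Labels do not increase.** For $u-K+1\le i\le u$, telescoping gives
$$\sum_{\ell=i}^uw(x,\ell)=m_i(x)-\bar A(x),\qquad\sum_{\ell=i}^u\sum_yw(xy,\ell)=\sum_ym_i(xy)-\bar A(x).$$
At $i=u-K+1$ the two sums agree, so both layouts cover the same interval.

By (6), labels at least $i$ occupy an initial segment of the second layout no longer than their segment in the first. A point with label $\ell$ in the first layout therefore has label $\ell'\le\ell$ in the second, almost surely.

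The output consequently has length at most $\tau+K$. Every computation at $x$ uses only the ratios along $x$ and the branch at $x$. So the verifier is accessible and has depth $K$.

**The output law.** We claim that each state $(x,\ell)$ with $|x|-K\le\ell\le|x|$ is visited with probability $w(x,\ell)$.

For $\ell=|x|$, this follows from Lemma 1. At the root, all other weights are zero. If the claim holds at $x$, the point $U$ drawn at $x$ has unconditional density $1$ on the first layout. It therefore selects $(xy,\ell')$ with probability $w(xy,\ell')$, which completes the induction.

Fix $y\in\mathcal V^\gamma$ with $p(y)>0$, and put $H_u=Z_{u-K+1}(y_{1:u})$, so that $H_0=1$. The algorithm never stops at the root. By (7), for $1\le u<\gamma$ it outputs $y_{1:u}$ with probability
$$w(y_{1:u},u-K)=p(y_{1:u})(H_{u-1}-H_u).$$
It outputs all of $y$ with probability $\sum_{\ell=\gamma-K}^{\gamma}w(y,\ell)=p(y)H_{\gamma-1}$. After completion from $p$,
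$$P(Y=y)=p(y)\Big(\sum_{u=1}^{\gamma-1}(H_{u-1}-H_u)+H_{\gamma-1}\Big)=p(y).$$

**Acceptance.** Lemma 1 gives $P(\tau\ge t)=\sum_{|x|=t}A(x)=\mathbb E\alpha_J$. This is at least $\mathbb E\min\{1,L_1,\dots,L_t\}$, which is at least $v_1(t)$ by Lemma 2.

The value $\mathbb E\alpha_J$ does not depend on the competing verifier. Applying Theorem 1 to each depth-$k$ competitor and taking the supremum proves (a) and (b). ∎

## C Hard Pairs (Theorem 3)

### C.1 Construction

Use the vocabulary $[N]\cup\{\bot\}$, where $[N]=\{1,\dots,N\}$. Put $d=k-1$ and $g=R+2$, so that $K+1\le g\le\gamma$. Define positions
$$t_j=1+jd\quad(0\le j<n),\qquad t_n=K+1 .$$
They satisfy $1\le t_{j+1}-t_j\le d$. Start from these next-token distributions, which depend only on the position:

| Position | Target $p$ | Draft $q$ |
|---|---|---|
| $1$ | token $1$ | $1$ with probability $\varepsilon$, else $\bot$ |
| $t_1,\dots,t_{n-1}$ (the *keys*) | uniform on $[N]$ | uniform on $[N]$ |
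| $K+1$ | $1$ with probability $\varepsilon$, else $\bot$ | token $1$ |
| $K+2,\dots,g-1$ (the *tag*, possibly empty) | uniform on $[B]$ | uniform on $[B]$ |
| all others | token $1$ | token $1$ |

A *secret* consists of $a$-element sets $G_1,\dots,G_{n-1}\subset[N]$ and one of the $M$ possible tags. A prefix of length $g-1$ is *open* if it contains no $\bot$, its $j$th key lies in $G_j$ for every $j$, and it carries the secret tag.

We make one change to the table. At position $g$, the target emits $\bot$ after every prefix that is not open. The draft model does not depend on the secret.

Let $E=\{Y_g\ne\bot\}$ and $v=\varepsilon^n/M$. Under $p$, the event $E$ has probability $v$. The draft never has $\bot$ at position $g$, and the target never has it at position $1$. So every lossless verifier satisfies, almost surely,
$$\{\tau\ge1\}\subseteq\{X_1\ne\bot\},\qquad\{\tau\ge g\}\subseteq E\cap\{X_1\ne\bot\}. \tag{8}$$
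In particular, $P(\tau\ge1)\le\varepsilon$ and $v_k\le v$.

### C.2 A Fully Informed Verifier

Define tests $0,\dots,n$. Tests $0$ and $n$ pass if the tokens at $t_0$ and $t_n$, respectively, differ from $\bot$. For $0<j<n$, test $j$ passes if the $j$th key lies in $G_j$.

For $0\le j<n$, the first failure under $q$ is test $j$ with probability $\varepsilon^j(1-\varepsilon)$. Under $p$, the first failure is test $j+1$ with that same probability. Under either model, all tests pass with probability $\varepsilon^n$. The verifier matches these events.

**The draft first fails test $j$.** Keep $X_{1:t_j-1}$. Sample positions $t_j,\dots,t_{j+1}$ from $p$, conditioned on passing test $j$ and failing test $j+1$. This resamples at most $d+1=k$ tokens. The kept keys are independent and uniform in their sets $G_i$. So the completed output has the law of $p$ conditioned on first failing test $j+1$.

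**The draft passes every test.** Then $X_{1:g-1}$ has the law it has under $p$ conditioned on passing every test. If this prefix is open, accept the whole draft. Otherwise output $X_{1:g-1}\bot$. In both cases the remaining tokens are exactly those prescribed by that conditional law.

The verifier is lossless, has depth $k$, and accepts the whole draft with probability $\varepsilon^n/M$. Hence $v_k=v$.

### C.3 A Limited Verifier

If $\varepsilon+\delta+Q/M\ge1$, the bound follows from (8). Assume otherwise.

Let $p^\circ$ be the target in which no prefix is open. Run the verifier on $(p^\circ,q)$. Let $\omega$ comprise the draft, the verifier's coins, and the coins used to complete the output through position $K$.

Let $F$ be the event that, in this run, $X_1=\bot$, at most $K$ tokens are resampled, and at most $Q$ distant prefixes are queried. Then $P(F)\ge1-\varepsilon-\delta$. On $F$, losslessness implies that almost surely $\tau=0$ and $Y_{1:K}$ contains no $\bot$. In particular, the verifier's output has length at most $K$.

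Choose the secret uniformly and independently of $\omega$, and fix $\omega\in F$.

- The keys of $Y_{1:K}$ all lie in their sets with probability $\varepsilon^{n-1}$.
- An open prefix has length $R+1$ and does not start with $\bot$, so it is distant.
- Any fixed prefix is open with probability at most $\varepsilon^{n-1}/M$. The run therefore queries an open prefix with probability at most $Q\varepsilon^{n-1}/M$.

Thus, with probability at least $\varepsilon^{n-1}(1-Q/M)$, all keys pass and no open prefix is queried.

The next-token distributions of $p$ and $p^\circ$ differ only at open prefixes, which have length at least $K$. On the event just described, the run on $(p,q)$ with the same $\omega$ therefore produces the same output and the same $Y_{1:K}$. The remaining tokens are freshly sampled from $p$, so $E$ then occurs with probability $\varepsilon/M$.

Averaging over the secret gives
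$$P(E,\ X_1=\bot)\ge v\,(1-\varepsilon-\delta)\Big(1-\frac QM\Big)\ge v\Big(1-\varepsilon-\delta-\frac QM\Big).$$
Some secret satisfies this inequality. For that secret, losslessness gives $P(E)=v$, and (8) yields
$$P(\tau\ge g)\le v-P(E,\ X_1=\bot)\le v\Big(\varepsilon+\delta+\frac QM\Big).\qquad∎$$

## D Proofs of the Corollaries

**Corollary 4.** Apply Theorem 3 with $B=1$, $R=\gamma-2$ and $Q=\delta=0$. An accessible verifier reads no distant prefix, since $K-1\le R$. The joint law of the first $\gamma-1$ target tokens is determined by the branches at prefixes of length at most $R$, which are never distant. ∎

**Corollary 5.** Put $\theta=(K/\gamma)^{1/(n+1)}<1$ and $\lambda=\Lambda_k/\gamma$.

For the upper bound, note that $\lambda\le\frac1\gamma\sum_{t=1}^\gamma v_k(t)$. Theorem 2 and convexity give a verifier with
$$\mathbb E\tau\ge c\gamma\lambda^{1+1/n},$$
where $c\ge1/e$, and $c=1$ if $k-1$ divides $K$. If $\lambda\le\theta^n$, then $\Lambda_k\le K/\theta$. Otherwise $\mathbb E\tau\ge c\theta\Lambda_k$. In both cases the ratio is at most $e/\theta$.

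For the lower bound, apply Theorem 3 with $R=K-1$ and $Q=\delta=0$. It gives $\Lambda_k\ge\gamma\varepsilon^n$ and $\mathbb E\tau\le K\varepsilon+\gamma\varepsilon^{n+1}$. Hence
$$\Gamma\ge\frac{\gamma\varepsilon^n}{K+K\varepsilon+\gamma\varepsilon^{n+1}} \tag{9}$$
for rational $\varepsilon\in(0,1)$, and by continuity for all $\varepsilon\in(0,1)$. Taking $\varepsilon=\theta$ gives $\Gamma\ge1/(3\theta)$.

When $c=1$, the function $\gamma\lambda/(K+\gamma\lambda^{1+1/n})$ is maximized at $\gamma\lambda^{1+1/n}=nK$. Its value there is $n^{n/(n+1)}/((n+1)\theta)$. Taking $\varepsilon=n^{1/(n+1)}\theta$ in (9) matches this asymptotically as $\theta\to0$. ∎

**Corollary 6.** Let $Q$ be the worst-case number of target queries off the draft. Apply Theorem 3 with $K=k$, $R=\gamma-2$, $B=N$, $\varepsilon=1/N$ and $\delta=0$. It gives $\beta\le1/N+Q/N^{\gamma-k-2}$. ∎

**Corollary 7.** At the depth $K$ stated in (a), we have $v_0^{(k-1)/K}\ge\beta$. So (a) follows from Theorem 2(a).

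For (b), let $\kappa$ be the supremum over pairs of the expected number of resampled tokens, and put $K=m(k-1)$. By Markov's inequality and Definition 2, the verifier is $(K,K-1,0,\kappa/(K+1))$-limited. Theorem 3 with $\varepsilon=1/N$ gives a pair with $v_k=N^{-m}\ge v_0$, on which the requirement forces
$$\beta\le\frac1N+\frac{\kappa}{K+1}.$$
Since $1/N\le\beta/2$, we get $\kappa\ge\beta(K+1)/2>\beta m(k-1)/2$. ∎
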